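# Min-Sum Motion Planning for Two Unit Discs in a Polygon Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample guarantees for multi-robot motion planning (MRMP) compare a planner's output with the cheapest solution of a prescribed clearance. The complexity of computing that optimum has been open even for two unit discs amid polygonal obstacles, with cost equal to the total Euclidean distance traveled. We prove that this problem is NP-hard. The result holds in a star-shaped polygon, for labeled and for unlabeled robots, and for every fixed rational clearance $\delta\ge 0$, including the classical case $\delta=0$. The reduction is from PARTITION and uses rational coordinates written in binary, so the hardness is of the weak kind. It leaves room for approximation schemes, but unless P = NP the optimum cannot be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. The proof studies two discs that turn around each other between nearly parallel walls. Reflex corners force binary choices on this motion, and we determine the cost of every sequence of choices through matching upper and lower bounds.

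## I. Introduction

Robots that share a workspace must give way to one another, and a good planner keeps the resulting detours short. The basic measure of quality is the total distance traveled. Minimizing it is known as the *min-sum* problem, and its simplest multi-robot case has two identical discs in a polygon.

Dayan, Solovey, Pavone and Halperin [1] showed that finitely many samples per robot yield a tensor roadmap containing a solution of cost at most $(1+\varepsilon)\mathrm{OPT}_\delta$. Here $\mathrm{OPT}_\delta$ is the optimal cost among solutions with clearance $\delta$. In evaluating this guarantee they met a difficulty: no efficient method was known for computing the benchmark itself, even for two unit discs. In this work we show that no such method exists unless P = NP.

**Related work.** Whether two discs can reach their goals at all can be decided in polynomial time [2], [3]. When the number of robots is part of the input, this question is PSPACE-hard [4], even for unit discs [5].

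Much less is known about optimal motion. A shortest path for a single disc can be found with a polynomial number of real operations [6]. Kirkpatrick and Liu [7] characterized the optimal motions of two discs without obstacles. They used Cauchy's perimeter formula, following the work of Icking, Rote, Welzl and Yap on moving a segment [8]. Our lower bound starts from the same device.

In the presence of obstacles, Agarwal, Halperin, Sharir and Steiger [9] gave an approximation scheme for two unit squares. They noted that for two squares or discs the min-sum problem was known neither to be polynomial nor to be NP-hard. Approximation algorithms for more robots appear in [10]. For two squares in a rectilinear workspace under the $\ell_1$ metric, min-sum is polynomial while minimizing the makespan is NP-hard [11].

Known NP-hard problems with few degrees of freedom include shortest paths among polyhedra [12], minimizing the trace of a point on a moving rod [13], and curvature-constrained shortest paths [14]. As in the work of Canny and Reif [12], our instances have exponentially many motions of almost equal length. The mechanism that distinguishes between these motions is different.

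**Contribution.** We prove that min-sum motion planning for two unit discs in a star-shaped polygon is (weakly) NP-hard, for every fixed rational clearance. This answers the question raised in [1] and [9] for discs. The proof has three ingredients.

1. Two touching discs can turn around each other in many ways at the same cost. Walls can make all these motions slightly infeasible, so that small gaps must open between the discs.
2. The walls act as a chain of levers, which allows a gap at one place to be traded for gaps elsewhere. The least extra cost is proportional to $E^{3/2}/C^{1/2}$, where $E$ and $C$ are sums along the chain.
3. Two opposite reflex corners force a choice of which disc passes its corner first. Each choice changes both $E$ and $C$, and we arrange for the best choices to solve PARTITION.

Section II states the main theorem and develops tools for bounding the cost of a rotation. Section III constructs the instances, and Section IV determines their optimal cost. Section V discusses limitations and open problems.

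## II. Nearly optimal rotations of two discs

We first define the problem and state our main result. We then describe an arbitrary low-cost rotation by two functions of one variable.

### A. Basics of two-robot motion planning

The workspace is a closed polygon $\mathcal W$. The robots are two open discs of radius $1$, which we identify with their centers. All input coordinates are rational and written in binary.

**Definition 1** (Clearance and cost). Let $\delta\ge0$. A placement $(p,q)$ is *$\delta$-clear* if $\|p-q\|\ge 2+\delta$ and both points are at distance at least $1+\delta$ from $\mathbb R^2\setminus\mathcal W$. A *$\delta$-clear solution* is a pair $\Sigma=(P,Q)$ of continuous trajectories on $[0,1]$ that leads from the start $(p^s,q^s)$ to the goal $(p^g,q^g)$ through $\delta$-clear placements. Its cost is the sum $\|P\|+\|Q\|$ of the two Euclidean lengths. The infimum of these costs is $\mathrm{OPT}_\delta$.

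For $\delta=0$ this is the usual min-sum problem. For $\delta>0$ it is the benchmark of [1], written with non-strict inequalities.

**Theorem 1** (Hardness for two discs). *Fix a rational $\delta\ge0$. Given a star-shaped polygon, start and goal placements of two unit discs, and a rational $K$, it is NP-hard to decide whether $\mathrm{OPT}_\delta\le K$. This holds even when a $\delta$-clear solution is known to exist.*

To treat all clearances at once, we scale the plane by $2/(2+\delta)$. From now on a *solution* keeps the centers at distance at least $2$ from each other, and at distance at least
$$\rho:=\frac{2+2\delta}{2+\delta}\in[1,2)$$
from $\mathbb R^2\setminus \mathcal W$. We write OPT for the optimal cost after scaling. A reader interested only in $\delta=0$ may set $\rho=1$.

### B. Floors, ceilings and envelopes

Fix $T\ge48$ and $\eta>0$ with $\eta T\le 1/100$. We measure angles clockwise from the vertical, and write
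$$u(\theta)=(\sin\theta,\cos\theta),\qquad u'(\theta)=(\cos\theta,-\sin\theta).$$
Thus $\langle u(\theta),u'(\varphi)\rangle=\sin(\theta-\varphi)$. For $t\in[0,T]$ define
$$\theta(t)=\arctan(\eta t),\quad \nu(t)=(\eta t,1),\quad N(t)=\sqrt{1+\eta^2t^2},\quad \bar N(t)=1+\tfrac12\eta^2t^2 .$$
Then $\nu(t)=N(t)\,u(\theta(t))$ and $0\le \bar N-N\le\eta^4T^4/8$. Let $\Omega=\theta(T)$.

We consider problems in which
$$p^s=(0,-1),\qquad q^s=(0,1),\qquad q^g-p^g=2u(\Omega), \tag{1}$$
and in which $q^g$ has a positive and $p^g$ a negative first coordinate. The vector $Q-P$ must turn by $\Omega$ while keeping length at least $2$, so every solution costs at least $2\Omega$.

**Definition 2** (Excess). The *excess* of a solution is $\xi=(\mathrm{cost}(\Sigma)-2\Omega)/\eta^3$. The solution is *cheap* if $\xi\le10^{-3}$.

In a cheap solution each robot stays within $3\eta T$ of its start. The angle of $Q-P$ therefore varies continuously from $0$ to $\Omega$. We call it the *angle of the pair*.

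**Definition 3** (Ceilings and floors). For $t\in[0,T]$ and $y\in\mathbb R$, the *ceiling* $(t,y)$ and the *floor* $(t,y)$ are, respectively, the open half-planes
$$\{x:\langle x,\nu(t)\rangle>(1+\rho)\bar N(t)+\eta^2y\},\qquad \{x:\langle x,\nu(t)\rangle<-(1+\rho)\bar N(t)+\eta^2y\}.$$
A trajectory *respects* a half-plane if it stays at distance at least $\rho$ from it.

**Definition 4** (Envelopes). The *envelopes* of a solution are
$$S^+(t)=\frac{\max_\tau\langle Q(\tau),\nu(t)\rangle-N(t)}{\eta^2},\qquad S^-(t)=\frac{\min_\tau\langle P(\tau),\nu(t)\rangle+N(t)}{\eta^2}.$$
Its *gap* is $g=S^+-S^-$.

The next lemma makes no assumption on the shape of the trajectories.

**Lemma 2.** *Every cheap solution has the following properties.*

(i) *On $[0,T]$, the function $S^++t^2/2$ is convex, $S^--t^2/2$ is concave, and $g\ge0$.*

(ii) *If $Q$ respects the ceiling $(t,y)$, then $S^+(t)\le y+\eta^2T^4$. If $P$ respects the floor $(t,y)$, then $S^-(t)\ge y-\eta^2T^4$.*

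(iii) $\int_0^Tg\le N(T)^3\,\xi$.

(iv) *For $w\in[1,T-1]$ we have $g(w)<0.01$ and $\int_{w-0.1}^{w+0.1}g\ge\frac43g(w)^{3/2}$.*

(v) *Between two moments at which the pair has angles $\theta_1,\theta_2\in[0,\Omega]$, each robot travels at most $2|\theta_1-\theta_2|+\eta^3$.*

*Proof.* *Property (i):* A maximum of affine functions of $t$ is convex, a minimum is concave, and $N''/\eta^2=N^{-3}\le1$. At some moment the pair has angle $\theta(t)$, and then $\langle Q-P,\nu(t)\rangle\ge2N(t)$. Hence $g(t)\ge0$.

*Property (ii):* The trajectory $Q$ respects the ceiling exactly when
$$\max_\tau\langle Q(\tau),\nu(t)\rangle+\rho N(t)\le(1+\rho)\bar N(t)+\eta^2y. \tag{2}$$
This gives $S^+(t)\le y+(1+\rho)(\bar N-N)/\eta^2\le y+\eta^2T^4$. Floors are symmetric.

*Property (iii):* Let $h_Q(\theta)=\max_\tau\langle Q(\tau),u(\theta)\rangle$. Cauchy's formula states that the convex hull of $Q$ has perimeter $\int_0^{2\pi}h_Q$. A closed curve is at least as long as the perimeter of its hull, so
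$$\|Q\|+\|q^g-q^s\|\ge\int_0^{2\pi}h_Q .$$

Since $q^g-q^s$ has a positive first coordinate, it is a positive multiple of $-u'(\varphi)$ for some $\varphi\in(\pi/2,3\pi/2)$. Bound $h_Q$ from below by $\langle q^g,u\rangle$ on $[\Omega,\varphi]$ and by $\langle q^s,u\rangle$ on $[\varphi,2\pi]$. Integrating with $u=-u''$, we obtain
$$\|Q\|\ge\int_0^\Omega h_Q+\langle q^g,u'(\Omega)\rangle-\langle q^s,u'(0)\rangle .$$

The same inequality holds for the trajectory $-P$. When the two are added, the boundary terms cancel by (1). Substituting $\theta=\theta(t)$, for which $d\theta=\eta N^{-2}dt$, gives
$$\eta^3\xi\ \ge\ \int_0^\Omega(h_Q+h_{-P}-2)\,d\theta\ =\ \eta^3\int_0^T\frac{g(t)}{N(t)^3}\,dt .$$

*Property (iv):* By (i), $g+t^2$ is convex. Hence $g(t)\ge g(w)+b(t-w)-(t-w)^2$ for some $b$. For $0\le r\le\min\{1,\sqrt{g(w)}\}$ it follows that
$$\int_{w-r}^{w+r}g\ \ge\ 2r\,g(w)-\tfrac23r^3\ \ge\ \tfrac43r^3 .$$
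If $g(w)\ge0.01$, then $r=0.1$ contradicts (iii). So $g(w)<0.01$, and $r=\sqrt{g(w)}$ gives the second claim.

*Property (v):* Over any time interval, the cost is at least the length traced by $Q-P$, which is at least twice the change of angle. Suppose that $\theta_1$ occurs first. The motion before that moment costs at least $2\theta_1$, and the motion after the second moment costs at least $2(\Omega-\theta_2)$. The total is at most $2\Omega+\eta^3$. ∎

## III. Encoding PARTITION in a rotation

An instance of PARTITION consists of positive integers $a_1,\dots,a_n$, written in binary. It asks whether $\sum_i\chi_ia_i=0$ for some $\chi\in\{\pm1\}^n$, and is NP-hard [15]. Let $A=\sum_ia_i$.

We assume that $n$ exceeds a sufficiently large absolute constant, since smaller instances can be solved directly. The constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Set
$$T=48n,\qquad \kappa=(nA)^{-6},\qquad \eta=\frac{\kappa^2}{1-(T\kappa^2/2)^2}.$$
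Then $\tan(\Omega/2)=T\kappa^2/2$, so $u(\Omega)$ is rational. We will use that $n^2\kappa\le\sqrt\kappa$, $\ \eta=O(n^{-12})$, and $\eta^2T^4=O(\kappa^3)$.

By bisection, we also compute rationals $\lambda_0,\dots,\lambda_n\in[1,2]$ such that
$$\Big|\lambda_i^3-1-\frac{a_1+\dots+a_i}{A}\Big|\le\kappa. \tag{3}$$

### A. Reference profiles

Suppose that $Q$ is parked while $P$ circles around it at distance $2$. Over the angles swept, both envelopes are then close to a parabola with second derivative $-1$, which we call a *cap*. If $P$ is parked instead, they are close to a parabola with second derivative $+1$, which we call a *cup*.

Formally, the *parking point* of the cap $f(t)=-t^2/2+at+b$ is $x=(\eta a,\,1+\eta^2b)$. That of the cup $f(t)=t^2/2+at+b$ is $x=(\eta a,\,-1+\eta^2b)$. In both cases
$$\langle x,\nu(t)\rangle=\pm\bar N(t)+\eta^2f(t), \tag{4}$$
with the plus sign for caps.

We now assemble $2^n$ curves from caps and cups. On $[-24,24]$ define the continuously differentiable function
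$$s^{+}(z)=\begin{cases}-z^2/2-16z-144,& z\le-20,\\ \phantom{-}z^2/2+24z+256,&-20\le z\le-16\quad\text{(short cup)},\\ -z^2/2-8z,&-16\le z\le0\qquad\text{(middle cap)},\\ \phantom{-}z^2/2-8z,&0\le z\le12\qquad\ \ \text{(long cup)},\\ -z^2/2+16z-144,&12\le z,\end{cases}$$
and its mirror image $s^-(z)=s^+(-z)$. The two functions agree for $|z|\ge20$. Moreover,
$$s^\pm(\mp1)=7.5,\qquad s^\pm(\pm1)=-7.5, \tag{5}$$
$$s^\pm(z)-s^\mp(z)=(20-|z|)^2\quad\text{on the short cup of } s^\pm. \tag{6}$$

Split $[0,T]$ into $n$ *blocks* of length $48$, with centers $c_i=48i-24$.

**Definition 5** (Profile). For $\chi\in\{\pm1\}^n$, the *profile* $s_\chi$ is the continuously differentiable function with $s_\chi(0)=s_\chi'(0)=0$ whose second derivative on block $i$ is that of $s^{\chi_i}(t-c_i)$.

Since $s^+$ and $s^-$ agree near $\pm24$, induction on $i$ shows that
$$s_\chi(c_i+z)=s^{\chi_i}(z)+\ell_i(z),$$
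where the affine function $\ell_i$ does not depend on $\chi$. Also, $|s'_\chi|\le T$ and $|s_\chi|\le T^2$.

A profile has $M=4n$ *switches* $w_1<\dots<w_M$, at which its second derivative changes sign. They lie in $[4,T-4]$ and are at least $4$ apart. They cut the profile into *arcs* $0,\dots,M$. We write $f_j$ for the quadratic that agrees with $s_\chi$ on arc $j$. Even arcs are caps and odd arcs are cups.

The first and last arcs do not depend on $\chi$:
$$f_0(t)=-t^2/2,\qquad f_M(t)=-t^2/2+32nt-768n^2.$$
The parking point of $f_0$ is $q^s$. We let $q^g=(32n\eta,\ 1-768n^2\eta^2)$ be the parking point of $f_M$, and set $p^g=q^g-2u(\Omega)$. The first coordinate of $p^g$ is $32n\eta-96n\eta/N(T)<0$, as Section II requires.

### B. Levers

We give each switch $w_j$ a *weight* $\mu_j\in[11,330]$. The weights in block $i$ are as follows.

| Choice | Switches, relative to $c_i$ | Weights |
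|---|---|---|
| $\chi_i=+1$ | $-20,\ -16,\ 0,\ 12$ | $45\lambda_{i-1},\ 11\lambda_i,\ 165\lambda_i,\ 15\lambda_i$ |
| $\chi_i=-1$ | $-12,\ 0,\ 16,\ 20$ | $15\lambda_{i-1},\ 165\lambda_{i-1},\ 11\lambda_{i-1},\ 45\lambda_i$ |

For $1\le j\le M-1$, the *fulcrum* of arc $j$ is
$$t_j=\frac{\mu_jw_j+\mu_{j+1}w_{j+1}}{\mu_j+\mu_{j+1}}. \tag{7}$$
The weights are chosen so that a single set of obstacles can serve all profiles. The appendix gives a small example.

**Lemma 3.** *For every $\chi$, the fulcrums are as follows.*

(i) *The cap joining blocks $i$ and $i+1$ has fulcrum $48i$.*

(ii) *In block $i$, the middle cap has fulcrum $c_i-\chi_i$ and the long cup has fulcrum $c_i+\chi_i$.*

(iii) *The short cup of block $i$ has fulcrum $v_i^{\chi_i}$. Here $v_i^\pm=c_i\mp(20-r_i^\pm)$, where $r_i^\pm\in(0.4,1.4)$ depends only on $i$ and the sign.*

*Proof.* On either side of $48i$, the nearest switch has distance $12$ and weight $15\lambda_i$, or distance $4$ and weight $45\lambda_i$. Both products equal $180\lambda_i$, which proves (i). Part (ii) follows from $11\cdot15=165\cdot1=15\cdot11$. For (iii),
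$$r_i^+=\frac{44\lambda_i}{45\lambda_{i-1}+11\lambda_i}\in\Big[\frac{44}{101},\frac{88}{67}\Big],$$
and $r_i^-$ is obtained by exchanging $\lambda_{i-1}$ and $\lambda_i$. ∎

We call the numbers $48i$ (for $1\le i<n$), $c_i\pm1$ and $v_i^\pm$ *marks*. Every mark is farther than $0.4$ from every switch of every profile.

Let $\alpha=45^3$ and $\beta=11^3+165^3+15^3$. The sum of the cubed weights in block $i$ is
$$C_i^+=\alpha\lambda_{i-1}^3+\beta\lambda_i^3\qquad\text{or}\qquad C_i^-=\beta\lambda_{i-1}^3+\alpha\lambda_i^3,$$
according to $\chi_i$. Define
$$C(\chi)=\sum_{j=1}^M\mu_j^3=\sum_{i=1}^nC_i^{\chi_i},\qquad C^*=\frac12\sum_{i=1}^n(C_i^++C_i^-),\qquad E(\chi)=\frac\kappa3\big(C(\chi)+2C^*\big).$$
Then $C(\chi)$ and $C^*$ are $\Theta(n)$, and $E(\chi)=\Theta(n\kappa)$.

Finally, let $m_i^\pm$ be the sum of the weights at the two ends of the short cup of block $i$ when $\chi_i=\pm1$, and set
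$$e_i^\pm=\frac{\kappa\,(C_i^\pm+C_i^++C_i^-)}{3m_i^\pm}=\Theta(\kappa).$$

### C. The workspace

The workspace $\mathcal W$ is the square $[-4,4]^2$ with the following obstacles removed.

(a) For $1\le i<n$: the floor $(48i,\ s_\chi(48i))$, which does not depend on $\chi$.

(b) For each $i$ and each sign: the ceiling $(v_i^\pm,\ s_\chi(v_i^\pm)-e_i^\pm)$, where $\chi$ is any vector with $\chi_i=\pm1$.

(c) For each $i$: a *gate* made of two wedges. The upper wedge is the intersection of the two ceilings $(c_i\pm1,\ \ell_i(\pm1)-7.5)$. The lower wedge is the intersection of the two floors $(c_i\pm1,\ \ell_i(\pm1)+7.5)$.

The complement of each obstacle is a half-plane or a union of two half-planes, and each of these half-planes contains the unit disc about the origin. Hence $\mathcal W$ is a simple polygon that is star-shaped with respect to every point of that disc. Its vertices are intersections of $O(n)$ rational lines, and it can be computed in polynomial time.

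For a given $\chi$, we associate a *wall* with each arc $1\le j\le M-1$. Let $d_j=e_i^{\chi_i}$ if arc $j$ is the short cup of block $i$, and let $d_j=0$ otherwise. The wall of a cap is the floor $(t_j,f_j(t_j)+d_j)$. The wall of a cup is the ceiling $(t_j,f_j(t_j)-d_j)$.

By Lemma 3 and (5), the walls of $\chi$ are all the floors in (a), one ceiling per block in (b), and one of the two half-planes defining each wedge in (c). By the choice of $e_i^\pm$,
$$\sum_{j=1}^{M-1}(\mu_j+\mu_{j+1})\,d_j=E(\chi). \tag{8}$$

## IV. The optimal cost

We now determine the optimum precisely enough to read off the answer to PARTITION.

**Theorem 4** (Optimal cost of the construction). *Let $\Phi(\chi)=\frac43E(\chi)^{3/2}\,C(\chi)^{-1/2}$. The instance of Section III has a solution, and*
$$\mathrm{OPT}=2\Omega+\eta^3\big(1+O(\sqrt\kappa)\big)\min_\chi\Phi(\chi).$$

The proof has three steps. We first show that a cheap solution respects all the walls of some $\chi$ (Lemma 5). We then bound the excess of such a solution from below (Lemma 6). Finally, we construct a matching solution for every $\chi$ (Lemma 7).

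### A. Each gate forces a choice

A trajectory can avoid a wedge without respecting either of its half-planes. We show that a cheap solution cannot do so.

**Lemma 5.** *For every cheap solution there is a $\chi$ such that $Q$ respects all the ceilings, and $P$ respects all the floors, among the walls of $\chi$.*

*Proof.* The half-planes in (a) and (b) are obstacles, so only the gates need attention. Fix a block with center $c=c_i$, and let $o^+$ and $o^-$ be the apexes of its upper and lower wedges. Let $\theta_0=\theta(c)$.

*Step 1: the apexes.* The function $\langle o^\pm,\nu(t)\rangle$ is affine in $t$, and Definition 3 gives its values at $t=c-1$ and $t=c+1$. It follows that $o^\pm=(0,\pm(1+\rho))+O(\eta T)$, and that $V=o^+-o^-$ satisfies
$$\langle V,\nu(t)\rangle=2(1+\rho)\bar N(t)-15\eta^2\qquad\text{for }t=c\pm1 .$$
Averaging these two equations gives $\langle V,\nu(c)\rangle=2(1+\rho)\bar N(c)-(14-\rho)\eta^2$. Subtracting them shows that the first coordinate of $V$ is $2(1+\rho)c\eta$. Therefore
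$$\langle V,u(\theta_0)\rangle=2+2\rho-(14-\rho)\eta^2+O(\eta^4T^4),\qquad \langle V,u'(\theta_0)\rangle=O(\eta^3T^3). \tag{9}$$

*Step 2: the pair passes off-center.* At a moment when the pair has angle $\theta_0$, write
$$Q-o^+=k\,u'(\theta_0)-h\,u(\theta_0),\qquad P-o^-=\hat k\,u'(\theta_0)+\hat h\,u(\theta_0).$$
Both $h$ and $\hat h$ equal $\rho+O(\eta T)$. The vector $Q-P$ is parallel to $u(\theta_0)$ and has length at least $2$. So (9) gives
$$\hat k=k+O(\eta^3T^3),\qquad h+\hat h\le2\rho-(14-\rho)\eta^2+O(\eta^4T^4).$$
Each robot is at distance at least $\rho$ from its apex. Applying this to the smaller of $h$ and $\hat h$ yields
$$\max\{k^2,\hat k^2\}\ge\rho(14-\rho)\eta^2-O(\eta^4T^4).$$
On $[1,2]$ we have $\rho(14-\rho)>(\rho+2.6)^2$, because the difference is concave and positive at both endpoints. Thus $k$ and $\hat k$ have the same sign, and both have absolute value at least $(\rho+2.5)\eta$. We set $\chi_i=-\operatorname{sign}k$.

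*Step 3: $Q$ faces an edge of its wedge.* Let $\theta_1=\theta(c+\chi_i)$ and $v=-\chi_iu'(\theta_1)$. The quadrant
$$\{o^++a\,u(\theta_1)+b\,v:\ a,b\ge0\}$$
lies in the closure of the upper wedge, since both $u(\theta_1)$ and $v$ have a positive inner product with $\nu(c-\chi_i)$. Consequently, if $\langle x-o^+,v\rangle\ge0$, then the distance from $x$ to the wedge equals its distance to the wedge's ceiling at $c+\chi_i$.

Let $\omega=|\theta_1-\theta_0|\le\eta$. At the moment of Step 2,
$$\langle Q-o^+,v\rangle=|k|\cos\omega-h\sin\omega\ge2.45\,\eta .$$
Let $(p,q)$ be a placement of the solution at which the pair has angle $\theta_1$. By Lemma 2(v), $\langle q-o^+,v\rangle\ge0.4\,\eta$.

*Step 4: so does the extreme point of $Q$.* Let $x$ be a point of the trajectory $Q$ that maximizes $\langle x,u(\theta_1)\rangle$. Write $x-p=a\,u(\theta_1)+b\,v$. Then $a\ge2$ and $b=\langle x-q,v\rangle$.

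Suppose that $b<-0.3\eta$. With $\varphi=0.1\eta$ we get
$$\langle x-p,\ u(\theta_1+\chi_i\varphi)\rangle=a\cos\varphi-b\sin\varphi\ge2+0.019\,\eta^2 .$$
Then $g(t)\ge0.019$ for some $t\in[c-2,c+2]$, which contradicts Lemma 2(iv).

Hence $b\ge-0.3\eta$ and $\langle x-o^+,v\rangle>0$. By Step 3, $x$ is at distance at least $\rho$ from the ceiling at $c+\chi_i$. By the choice of $x$, the whole trajectory $Q$ respects that ceiling.

Finally, apply Steps 3 and 4 after reflecting the plane through the origin and exchanging the robots. This preserves $Q-P$ and the gap, and replaces $k$ by $-\hat k$. It shows that $P$ respects the floor at $c-\chi_i$. By Lemma 3(ii), these are the two walls of $\chi$ at this gate. ∎

### B. The lower bound

**Lemma 6.** *Every solution has excess at least $(1-O(\sqrt\kappa))\min_\chi\Phi(\chi)$.*

*Proof.* Since $\Phi(\chi)=O(n\kappa^{3/2})<10^{-3}$, we may assume that the solution is cheap. Take $\chi$ from Lemma 5, and abbreviate $E=E(\chi)$ and $C=C(\chi)$. Define
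$$\psi_j=S^+-f_j\ \text{ for even } j,\qquad \psi_j=f_j-S^-\ \text{ for odd } j .$$
These functions have four properties.

- Each $\psi_j$ is convex, by Lemma 2(i).
- For $1\le j\le M$ we have $\psi_{j-1}(w_j)+\psi_j(w_j)=g(w_j)$, because $f_{j-1}(w_j)=f_j(w_j)$.
- For $1\le j\le M-1$ we have $\psi_j(t_j)\ge d_j-\eta^2T^4$, by Lemma 2(ii) and $S^+\ge S^-$.
- Both $\psi_0$ and $\psi_M$ are nonnegative. This follows from (4), since $Q$ visits the parking points of $f_0$ and $f_M$.

Using (7), convexity and (8), we obtain
$$\begin{aligned}\sum_{j=1}^M\mu_jg(w_j)&\ge\sum_{j=1}^{M-1}\big(\mu_j\psi_j(w_j)+\mu_{j+1}\psi_j(w_{j+1})\big)\\&\ge\sum_{j=1}^{M-1}(\mu_j+\mu_{j+1})\,\psi_j(t_j)\\&\ge E-O(n\eta^2T^4)=(1-O(\kappa^2))\,E .\end{aligned}$$
By Hölder's inequality, the left-hand side is at most $C^{1/3}\big(\sum_jg(w_j)^{3/2}\big)^{2/3}$. The intervals $[w_j-0.1,w_j+0.1]$ are disjoint, so Lemma 2(iii) and (iv) give
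$$N(T)^3\,\xi\ \ge\ \frac43\sum_{j=1}^Mg(w_j)^{3/2}\ \ge\ (1-O(\kappa^2))\,\Phi(\chi).$$
Since $N(T)^3=1+O(\eta^2T^2)$, the lemma follows. ∎

### C. A matching solution

**Lemma 7.** *For every $\chi$ there is a solution with excess at most $(1+O(\sqrt\kappa))\,\Phi(\chi)$, in which one robot moves at a time.*

*Proof.* We perturb the arcs of $s_\chi$ so that the inequalities of Lemma 6 become nearly tight, and let the robots alternate between the resulting parking points.

*Step 1: perturbing the arcs.* Again write $E=E(\chi)$ and $C=C(\chi)$. Set $g_j=(E/C)\mu_j^2=\Theta(\kappa)$. Then
$$\sum_j\mu_jg_j=E,\qquad \frac43\sum_jg_j^{3/2}=\Phi(\chi).$$
We seek affine functions $\phi_0,\dots,\phi_M$ with $\phi_0=\phi_M=0$ such that
$$\phi_j(t_j)=d_j\quad(1\le j<M),\qquad \phi_{j-1}(w_j)+\phi_j(w_j)=g_j\quad(1\le j\le M). \tag{10}$$
The equations with $j<M$ determine $\phi_1,\dots,\phi_{M-1}$ in turn. By (7) and induction,
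$$\mu_{j+1}\phi_j(w_{j+1})=\sum_{l=1}^j\big((\mu_l+\mu_{l+1})d_l-\mu_lg_l\big).$$
For $j=M-1$ the right-hand side equals $\mu_Mg_M$, by (8). So the last equation in (10) holds as well.

For every $j$ the right-hand side is $O(n\kappa)$. Since $\phi_j(t_j)=O(\kappa)$ and $w_{j+1}-t_j>0.4$, the slope of $\phi_j$ and its values on arc $j$ are $O(n\kappa)$.

Let $\tilde f_j=f_j+(-1)^j\phi_j$, and let $x_j$ be its parking point. In particular, $x_0=q^s$ and $x_M=q^g$.

*Step 2: consecutive parking points.* One cap and one cup meet at $w_j$. Before the perturbation, the cap minus the cup is $-(t-w_j)^2$. By (10), after the perturbation it is $\tilde g_j-(t-\tilde w_j)^2$, where
$$\tilde w_j=w_j+O(n\kappa),\qquad \tilde g_j=g_j+O(n^2\kappa^2).$$
The parking point of the cap minus that of the cup is therefore
$$D_j=\big(2\eta\tilde w_j,\ 2+\eta^2(\tilde g_j-\tilde w_j^2)\big),$$
and
$$\|D_j\|^2=4+4\eta^2\tilde g_j+\eta^4(\tilde g_j-\tilde w_j^2)^2 .$$
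So $D_j$ lies outside the circle of radius $2$ about the origin. The two tangent segments from $D_j$ to this circle have length
$$b_j=\sqrt{\|D_j\|^2-4}=2\eta\sqrt{g_j}\,\big(1+O(\sqrt\kappa)\big).$$
The angles between the two points of tangency form an interval $I_j$ of length $2\arctan(b_j/2)=O(\eta\sqrt\kappa)$. It is centered at the angle of $D_j$, which is $\theta(\tilde w_j)+O(\eta^3T^3)$. Hence
$$I_j\subset[\theta(w_j-0.1),\ \theta(w_j+0.1)].$$
These intervals are disjoint, and none contains $\theta(t)$ for a mark $t$.

*Step 3: the motion and its cost.* Let a point $D$ follow the circle from $2u(0)$ to $2u(\Omega)$, except that over each $I_j$ it follows the two tangent segments through $D_j$. The points $D_1,\dots,D_M$ cut this curve into pieces $0,\dots,M$. On piece $j$ set
$$(P,Q)=(x_j-D,\ x_j)\ \text{ for even } j,\qquad (P,Q)=(x_j,\ x_j+D)\ \text{ for odd } j .$$
This motion is continuous by the definition of $D_j$. It connects the start to the goal, and $\|Q-P\|=\|D\|\ge2$ throughout.

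Only one robot moves at a time, so the cost is the length of the curve traced by $D$. Using $\arctan z\ge z-z^3/3$, the cost is
$$2\Omega+\sum_j\Big(2b_j-4\arctan\frac{b_j}2\Big)\le2\Omega+\sum_j\frac{b_j^3}6=2\Omega+\eta^3\big(1+O(\sqrt\kappa)\big)\Phi(\chi).$$

*Step 4: avoiding the obstacles.* The point $D$ always moves in a direction $u'(\varphi)$, where $\varphi$ is nondecreasing in time. Hence $Q$ moves in direction $u'(\varphi)$ or stands still, and $P$ moves in direction $-u'(\varphi)$ or stands still.

Let $t$ be a mark on arc $j$. The moment at which $D=2u(\theta(t))$ belongs to piece $j$. We have $\varphi\le\theta(t)$ before it and $\varphi\ge\theta(t)$ after it. So this moment maximizes $\langle Q,\nu(t)\rangle$ and minimizes $\langle P,\nu(t)\rangle$.

At this moment one robot is at $x_j$, and $\langle Q-P,\nu(t)\rangle=2N(t)\le2\bar N(t)$. By (4), it follows that at all times
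$$\langle Q,\nu(t)\rangle\le\bar N(t)+\eta^2\tilde f_j(t),\qquad \langle P,\nu(t)\rangle\ge-\bar N(t)+\eta^2\tilde f_j(t).$$
By (2), $Q$ respects every ceiling $(t,y)$ with $y\ge\tilde f_j(t)$. Likewise, $P$ respects every floor $(t,y)$ with $y\le\tilde f_j(t)$.

By (10), this covers all the walls of $\chi$. It also covers the wedges, since each wedge is contained in a wall. The remaining ceiling in block $i$ is the one at $v_i^{-\chi_i}$. By (6), its height exceeds the value of $s_\chi$ there by at least $0.4^2-O(\kappa)$. This is larger than the perturbation $O(n\kappa)$, so that ceiling is respected too.

Lastly, the robots stay within $3\eta T$ of $(0,\pm1)$. So $Q$ is farther than $\rho$ from every floor, $P$ from every ceiling, and both from the boundary of the square. ∎

Lemmas 6 and 7 together prove Theorem 4.

### D. Proof of Theorem 1

Let $X(\chi)=C(\chi)/C^*$ and $\Phi^*=\frac43\kappa^{3/2}C^*$. By the definition of $E(\chi)$,
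$$\Big(\frac{\Phi(\chi)}{\Phi^*}\Big)^2=\frac{(X+2)^3}{27X}=1+\frac{(X-1)^2(X+8)}{27X}. \tag{11}$$
Thus $\Phi(\chi)\ge\Phi^*$, with equality exactly when $X=1$. Moreover,
$$X(\chi)-1=\frac{\beta-\alpha}{2C^*}\sum_{i=1}^n\chi_i(\lambda_i^3-\lambda_{i-1}^3).$$

We have $(\alpha+\beta)n\le C^*\le3(\alpha+\beta)n$ and $0.9<\frac{\beta-\alpha}{\beta+\alpha}<1$. So the coefficient in front of the sum lies between $1/(7n)$ and $1/(2n)$. By (3), the sum differs from $\sum_i\chi_ia_i/A$ by at most $2n\kappa$. Put $\Delta=1/(4000n^2A^2)$.

- If a partition exists, then $|X(\chi)-1|\le\kappa$ for some $\chi$. By (11), $\min_\chi\Phi(\chi)\le(1+O(\kappa^2))\Phi^*$.
- Otherwise $|\sum_i\chi_ia_i|\ge1$, and hence $|X(\chi)-1|\ge1/(8nA)$, for every $\chi$. The right-hand side of (11) is then at least $1+1/(1728n^2A^2)$, so $\min_\chi\Phi(\chi)\ge(1+\Delta)\Phi^*$.

For large $n$, the relative error $O(\sqrt\kappa)=O((nA)^{-3})$ in Theorem 4 is much smaller than $\Delta$. In the two cases we therefore have, respectively,
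$$\mathrm{OPT}\le2\Omega+\eta^3\Phi^*\big(1+\tfrac14\Delta\big)\qquad\text{and}\qquad \mathrm{OPT}\ge2\Omega+\eta^3\Phi^*\big(1+\tfrac34\Delta\big). \tag{12}$$

The two bounds differ by at least $(nA)^{-O(1)}$. A rational $K$ strictly between them is obtained by evaluating $\Omega=\arctan(\eta T)$ to $O(\log(nA))$ bits. Undoing the scaling of Section II-A completes a polynomial-time reduction from PARTITION. ∎

**Corollary 8.** *Fix a rational $\delta\ge0$ and an integer $R\ge2$. For $R$ unit discs in a star-shaped polygon, labeled or unlabeled, deciding whether $\mathrm{OPT}_\delta\le K$ is NP-hard. Unless P = NP, the value $\mathrm{OPT}_\delta$ cannot be approximated within a factor $1+\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.*

*Proof.* Replace the square by $[-4R,4R]\times[-4,4]$. For $1\le l\le R-2$, add a robot whose start and goal are both $(4l,0)$. For $n$ large in terms of $R$, these robots can stand still during the solution of Lemma 7. They cannot lower the cost of the original pair.

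In the unlabeled problem, sending any robot to another robot's goal costs more than $1$, so the optimum is unchanged. Finally, an approximation with $\varepsilon=(nA)^{-O(1)}$ separates the two cases in (12). ∎

## V. Discussion and future work

We have shown that optimal coordination is already NP-hard for two discs in a polygon without holes, although a feasible motion for the same input can be found in polynomial time. The hardness persists at every fixed rational clearance. This explains why exact benchmarks of the kind sought in [1] are difficult to obtain in general.

The reduction relies on very fine geometric features and on costs that differ by exponentially small amounts. It does not exclude running times polynomial in $1/\varepsilon$. Nor does it limit guarantees such as that of [1], where the returned solution may have less clearance than the benchmark. We also do not show that the decision problem belongs to NP.

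Several questions remain. Every choice in our construction comes from reflex corners, so it is natural to ask whether two discs in a convex polygon admit an algorithm polynomial in the input size and $\log(1/\varepsilon)$. One can also ask how the complexity grows with the number of reflex corners. Finally, the levers depend on the curvature of the robots, so the argument does not apply to squares. It would be interesting to characterize the convex shapes for which the two-robot problem is hard.

## References

[1] D. Dayan, K. Solovey, M. Pavone, and D. Halperin, "Near-optimal multi-robot motion planning with finite sampling," *IEEE Transactions on Robotics*, 2023. arXiv:2011.08944.

[2] J. T. Schwartz and M. Sharir, "On the piano movers' problem: III. Coordinating the motion of several independent bodies: The special case of circular bodies moving amidst polygonal barriers," *International Journal of Robotics Research*, 1983.

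[3] M. Sharir and S. Sifrony, "Coordinated motion planning for two independent robots," *Annals of Mathematics and Artificial Intelligence*, 1991.

[4] J. E. Hopcroft, J. T. Schwartz, and M. Sharir, "On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the 'Warehouseman's Problem'," *International Journal of Robotics Research*, 1984.

[5] M. Abrahamsen et al., "Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings," arXiv:2412.21017.

[6] L. P. Chew, "Planning the shortest path for a disc in $O(n^2\log n)$ time," *Symposium on Computational Geometry*, 1985.

[7] D. Kirkpatrick and P. Liu, "Characterizing minimum-length coordinated motions for two discs," *Canadian Conference on Computational Geometry*, 2016.

[8] C. Icking, G. Rote, E. Welzl, and C. Yap, "Shortest paths for line segments," *Algorithmica*, 1993.

[9] P. K. Agarwal, D. Halperin, M. Sharir, and A. Steiger, "Near-optimal min-sum motion planning for two square robots in a polygonal environment," *Symposium on Discrete Algorithms*, 2024. arXiv:2310.20615.

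[10] P. K. Agarwal, B. Holmgren, and A. Steiger, "Near-optimal min-sum motion planning in a planar polygonal environment," arXiv:2510.21639.

[11] P. K. Agarwal, M. de Berg, B. Holmgren, A. Steiger, and M. Struijs, "Optimal motion planning for two square robots in a rectilinear environment," arXiv:2601.19147.

[12] J. Canny and J. Reif, "New lower bound techniques for robot motion planning problems," *Symposium on Foundations of Computer Science*, 1987.

[13] T. Asano, D. Kirkpatrick, and C. Yap, "$d_1$-optimal motion for a rod," *Symposium on Computational Geometry*, 1996.

[14] J. Reif and H. Wang, "The complexity of the two dimensional curvature-constrained shortest-path problem," *Workshop on the Algorithmic Foundations of Robotics*, 1998.

[15] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*, 1972.

## Appendix

We illustrate the notation of Section III with two blocks and $\chi=(+1,-1)$. The block centers are $24$ and $72$, and the inner arcs are as follows.

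| Arc | Interval | Parked robot | Weights at the ends | Fulcrum | Wall |
|---|---|---|---|---|---|
| 1 | $[4,8]$ | $P$ | $45\lambda_0,\ 11\lambda_1$ | $v_1^+$ | ceiling of type (b) |
| 2 | $[8,24]$ | $Q$ | $11\lambda_1,\ 165\lambda_1$ | $23$ | floor of gate 1 |
| 3 | $[24,36]$ | $P$ | $165\lambda_1,\ 15\lambda_1$ | $25$ | ceiling of gate 1 |
| 4 | $[36,60]$ | $Q$ | $15\lambda_1,\ 15\lambda_1$ | $48$ | floor of type (a) |
| 5 | $[60,72]$ | $P$ | $15\lambda_1,\ 165\lambda_1$ | $71$ | ceiling of gate 2 |
| 6 | $[72,88]$ | $Q$ | $165\lambda_1,\ 11\lambda_1$ | $73$ | floor of gate 2 |
| 7 | $[88,92]$ | $P$ | $11\lambda_1,\ 45\lambda_2$ | $v_2^-$ | ceiling of type (b) |

If $\chi_2$ is changed to $+1$, arc 4 becomes $[36,52]$ with weights $15\lambda_1$ and $45\lambda_1$. Its fulcrum is still $48$, so the same floor serves both choices.
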